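# A Short Proof of Minimax Optimality for Nonparametric Good Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In good arm identification (GAI), a learner labels the arms of a bandit as above or below a threshold, and tries to report each good arm early. Cho, Meier, Gan and Kallus (2025) showed that regret-minimizing sampling, combined with a plug-in betting test, has asymptotically minimax optimal labeling times for bounded rewards with constant conditional means. We give a short, self-contained proof of their theorem, including its lower bounds. The upper bounds all follow from one inequality that holds on every sample path. The argument requires only sublinear regret from the sampling policy. For the MOSS-anytime policy, it also removes the need to discard data after each label.

## 1 Introduction

Bandit experiments are run either to collect reward or to answer a question about the arms. Good arm identification (Kano et al., 2019) asks which arms have means above a threshold $\xi$, such as which treatments reach a required response rate. Here the two aims agree, because the most rewarding good arm is also the quickest to certify.

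The main theorem of Cho et al. (2025, Theorem 4) makes this precise. At error level $\delta\to0$, labeling an arm with mean $\mu_a$ costs about $\log(1/\delta)/d(\mu_a,\xi)$ pulls in the worst case, where $d$ is the Bernoulli relative entropy. To first order, their algorithm finds $i$ good arms by paying this cost for the $i$ best arms alone.

Their proof works with expectations throughout. It bounds the expected growth of the test using an iterated-logarithm confidence sequence, and proves separately that the test terminates. It then converts pull counts into elapsed time with a correlation inequality, and repeats the analysis for each label. The lower bounds are quoted from two other papers.

We argue on sample paths instead. Once its running mean has settled, an arm is labeled within the optimal number of pulls, up to a small error. This caps the length of the whole experiment, so an ordinary regret bound limits the number of pulls that miss the best unlabeled arm. Those pulls are too few to produce a label, so the arms are labeled in decreasing order of their means.

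**Contributions.** First, we prove all four bounds of the theorem from two short lemmas. The only probabilistic results we quote are Hoeffding's lemma, Ville's inequality and the weak law of large numbers. Second, the same proof gives two extensions. It allows any policy with sublinear regret, and it covers MOSS-anytime without resets, which is the version used in the experiments of Cho et al.

**Outline.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the test and its growth along a path. Section 5 describes the algorithm and states the theorem. All proofs are in Appendix A.

## 2 Related Work

We discuss (i) good arm identification, (ii) stopping times of betting tests, and (iii) the origins of our techniques.

**Good Arm Identification.** Kano et al. (2019) proved the lower bound for finding $i$ good Bernoulli arms. The lower bound for labeling all arms is a case of a result of Degenne and Koolen (2019). We reprove both. Kano et al. also proved upper bounds with $2(\mu_a-\xi)^2$ in place of $d(\mu_a,\xi)$. Their bounds, like ours, separate the cost of the best arms, of exploration, and of errors.

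**Stopping Times of Betting Tests.** The test belongs to the betting framework of Waudby-Smith and Ramdas (2024). Waudby-Smith et al. (2025) obtain optimal expected rejection times for a single arm, and Sandoval et al. (2026) do so for a global null over several arms. Hsu and Shekhar (2025) study a two-sample analogue. These results concern i.i.d. observations and a single rejection, so they do not contain the theorem considered here. The only earlier proof of it that we know is that of Cho et al.

**Proof Techniques.** Bounding a stopping time through the last large deviation of a running mean is classical (Chernoff, 1959; Lai, 1981). Our lower bound uses the change of measure of Lai and Robbins (1985). Our count of MOSS pulls follows the usual analysis of index policies (Auer et al., 2002; Lattimore and Szepesvári, 2020, Chapter 8). From Cho et al. we keep two observations: concavity makes Bernoulli rewards the worst case, and bounded increments prevent very early labels. What we add is the pathwise combination of these ideas.

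This combination also avoids two steps of the original proof that need further justification. One applies a fixed-sample bound after conditioning on the sample size at stopping. The other assumes that the best arm is missed with probability at most $c/t$ in a run that eventually eliminates that arm.

## 3 Problem Formulation

In round $t$, the learner picks an arm $A_t\in[K]$, possibly at random, and observes a reward $X_t\in[0,1]$. Let $\mathcal F_t$ be the history through round $t$. An *instance* specifies the law of each reward given the past and the chosen arm. For $\boldsymbol\mu\in[0,1]^K$, the class $\mathcal P(\boldsymbol\mu)$ consists of all instances satisfying
$$\mathbb E[X_t\mid\mathcal F_{t-1},A_t]=\mu_{A_t}\qquad\text{for all }t.$$
The rewards need not be independent or identically distributed.

Fix $\xi\in(0,1)$. Arm $a$ is *good* if $\mu_a>\xi$ and *bad* otherwise, and $G$ is the number of good arms. The learner assigns irrevocable labels. Let $\tau_{\rm stop}$ be the first time all arms are labeled, or $\infty$ if this never happens. Let $\tau_{\mathcal G,i}$ be the first time $i$ arms are labeled good. Following Kano et al. (2019), we set $\tau_{\mathcal G,i}=\tau_{\rm stop}$ if there is no such time.

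**Definition 1 ($\delta$-Correctness).** An algorithm is *$\delta$-correct* if, for every $\boldsymbol\mu$ and every $P\in\mathcal P(\boldsymbol\mu)$, the probability that it ever assigns a wrong label is at most $\delta$.

We write
$$d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\qquad d_a=d(\mu_a,\xi).$$

## 4 Anytime-Valid Tests Along a Sample Path

Fix a truncation constant $b\in(0,1)$, and set
$$J^{\mathcal G}=[\xi,\ \xi+b(1-\xi)],\qquad J^{\mathcal B}=[\xi(1-b),\ \xi],\qquad J=J^{\mathcal G}\cup J^{\mathcal B}\subset(0,1).$$
For rewards $Y_1,Y_2,\dots$ of one arm, let $\bar Y_n$ be the mean of the first $n$, with $\bar Y_0=\xi$.

**Definition 2 (Plug-in $e$-Processes; Cho et al., 2025, Definition 5).** The processes $E^{\mathcal G}$ and $E^{\mathcal B}$ are given by
$$E_n=\prod_{k=1}^n\left(1+\frac{(q_{k-1}-\xi)(Y_k-\xi)}{\xi(1-\xi)}\right)=\prod_{k=1}^n\left(Y_k\frac{q_{k-1}}{\xi}+(1-Y_k)\frac{1-q_{k-1}}{1-\xi}\right),\tag{1}$$
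where $q_k$ is the point nearest to $\bar Y_k$ in $J^{\mathcal G}$ or in $J^{\mathcal B}$, respectively.

Cho et al. truncate the bet $(\bar Y_k-\xi)/(\xi(1-\xi))$ rather than the mean, which gives the same processes. Our growth bound for them is deterministic.

**Lemma 1 (Pathwise Growth).** *There is a constant $\kappa=\kappa(\xi,b)$ with the following property. Let $\mu\in J^{\mathcal G}$ and $E=E^{\mathcal G}$, or let $\mu\in J^{\mathcal B}$ and $E=E^{\mathcal B}$. Let $\varepsilon>0$, and let $r\ge1$ be an integer. If $Y_1,\dots,Y_n\in[0,1]$ satisfy $|\bar Y_k-\mu|\le\varepsilon$ whenever $r\le k\le n$, then*
$$\log E_n\ge n\,d(\mu,\xi)-\kappa(\varepsilon n+r).$$

## 5 Sampling Rules and Minimax Optimality

### 5.1 Regret-Minimizing Policies

**Definition 3 (Sublinear Regret).** A policy $\pi$, not depending on $\delta$, has *sublinear regret* at $\boldsymbol\mu$ if there is a function $\rho(n)=o(n)$ with the following property. Run $\pi$ without elimination on any nonempty $S\subseteq[K]$, under any instance with means $(\mu_a)_{a\in S}$. Then the expected number of rounds $t\le n$ in which it misses the best arm of $S$ is at most $\rho(n)$.

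Cho et al. (Definition 6) require that the policy miss the best arm in round $t$ with probability at most $c/t$. This gives Definition 3 with $\rho(n)=c(1+\log n)$. The constant $c$ is automatically uniform over instances with given means. Indeed, if instances $P_k$ needed constants of at least $4^k$, their mixture with weights $2^{-k}$ would have the same conditional means and admit no constant.

Their concrete policy is MOSS-anytime (Degenne and Perchet, 2016), with a parameter $\alpha>0$. At clock value $s$, it pulls the unlabeled arm with the largest index
$$\bar Y_n+\beta(s,n),\qquad\beta(s,n)=\sqrt{\frac{1+\alpha}{2n}\max\Big(0,\log\frac{s}{Kn}\Big)}.\tag{2}$$
Here $n$ is the number of rewards stored for the arm, and the index is $+\infty$ when $n=0$.

We treat MOSS directly, because the $c/t$ condition can fail for it. With constant rewards and fixed tie-breaking, MOSS is deterministic and pulls a suboptimal arm infinitely often.

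### 5.2 The GAI Algorithm

**Algorithm 1 (Cho et al., 2025, Algorithm 2).** Given a policy and a threshold $h>0$, repeat the following until every arm is labeled.

1. Pull the unlabeled arm selected by the policy, and store its reward.
2. Compute (1) from the stored rewards of that arm.
3. Label the arm good if $\log E^{\mathcal G}\ge h$, and bad if $\log E^{\mathcal B}>h$.

Cho et al. take $h=\log(2K/\delta)$ and begin by pulling each arm once. We regard these opening pulls as part of the policy. They cannot trigger a label, since $E_1=1$.

Their theorem concerns the version *with resets*. After each label, this version discards all stored rewards and restarts the policy on the unlabeled arms. For MOSS, we allow the clock $s$ to count rounds either from the start or from the last reset.

### 5.3 Theoretical Guarantees

**Theorem 1 (Error Control).** *For every policy and instance, Algorithm 1 assigns a wrong label with probability at most $Ke^{-h}$ without resets, and at most $K^2e^{-h}$ with resets.*

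With $h=\log(2K/\delta)$, these bounds are $\delta/2$ and $K\delta/2$. The choice $h=\log(K^2/\delta)$ makes both versions $\delta$-correct. The main theorem covers both choices.

**Theorem 2 (Asymptotic Minimax Optimality).** *Let $\xi,b\in(0,1)$. Suppose that the means are distinct and lie in $J\setminus\{\xi\}$, and number them so that $\mu_1>\dots>\mu_K$. Let $(\tau,i)$ denote either $(\tau_{\mathcal G,i},i)$ for some $i\le G$, or $(\tau_{\rm stop},K)$.*

*(a) With the infimum taken over all $\delta$-correct algorithms,*
$$\liminf_{\delta\to0}\ \inf\ \sup_{P\in\mathcal P(\boldsymbol\mu)}\frac{\mathbb E_P[\tau]}{\log(1/\delta)}\ \ge\ \sum_{a=1}^i\frac1{d_a}.$$

*(b) Run Algorithm 1 with $h=\log(1/\delta)+O(1)$. Use either a policy with sublinear regret, with resets, or MOSS-anytime, with or without resets. Then*
$$\lim_{\delta\to0}\ \sup_{P\in\mathcal P(\boldsymbol\mu)}\frac{\mathbb E_P[\tau]}{\log(1/\delta)}\ =\ \sum_{a=1}^i\frac1{d_a}.$$

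Cho et al. also allow the algorithm to halt after $m$ good labels. Such a run is an initial segment of the full run. Its halting time is therefore at most $\tau_{\rm stop}$, and $\tau_{\mathcal G,i}$ is unchanged for $i\le m$. Thus Theorem 2 gives their upper bounds for every $m$.

**Are the conventions necessary?** We cap $\tau_{\mathcal G,i}$ at $\tau_{\rm stop}$, and we read the original hypothesis on $\boldsymbol\mu$ as $\mu_a\neq\xi$ for every $a$, as the original appendix does. The upper bound is false without either convention. With positive probability, Bernoulli arms return only zeros until they are labeled bad, so the uncapped time has infinite mean. If one further arm has constant reward $\xi$, that arm is never labeled, and the capped time has infinite mean too.

## 6 Conclusions and Future Directions

Minimax optimality in GAI follows from the pathwise growth of the test and from sublinear regret. For MOSS, resets are unnecessary. The argument uses distinct means to fix the order of the labels. It leaves open the case of tied good arms, where a policy can divide its pulls among them without incurring regret.

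## References

- P. Auer, N. Cesa-Bianchi and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 235–256.
- H. Chernoff (1959). Sequential design of experiments. *Annals of Mathematical Statistics* 30, 755–770.
- B. Cho, D. Meier, K. Gan and N. Kallus (2025). Reward maximization for pure exploration: Minimax optimal good arm identification for nonparametric multi-armed bandits. *AISTATS*, PMLR 258, 2251–2259. arXiv:2410.15564, whose numbering we use.
- R. Degenne and W. M. Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- R. Degenne and V. Perchet (2016). Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.
- C.-Y. Hsu and S. Shekhar (2025). Active nonparametric two-sample testing by betting on heterogeneous data sources. arXiv:2512.22403.
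- H. Kano, J. Honda, K. Sakamaki, K. Matsuura, A. Nakamura and M. Sugiyama (2019). Good arm identification via bandit feedback. *Machine Learning* 108, 721–745.
- T. L. Lai (1981). Asymptotic optimality of invariant sequential probability ratio tests. *Annals of Statistics* 9, 318–333.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 4–22.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- R. J. Sandoval, I. Waudby-Smith and M. I. Jordan (2026). Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925.
- J. Ville (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
- I. Waudby-Smith and A. Ramdas (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B* 86, 1–27.
- I. Waudby-Smith, R. J. Sandoval and M. I. Jordan (2025). Universal log-optimality for general classes of e-processes and sequential hypothesis tests. arXiv:2504.02818.

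## Appendix A: Proofs

We use two standard inequalities.

- **Hoeffding (1963).** If $X\in[0,1]$ has mean $\mu$, then $\mathbb E e^{\theta(X-\mu)}\le e^{\theta^2/8}$ for every real $\theta$.
- **Ville (1939).** A nonnegative supermartingale started at $1$ ever reaches a level $x>0$ with probability at most $1/x$.

*Phase $j$* consists of the rounds after the $(j-1)$-th label, up to and including the round of the $j$-th. With resets, a *stream* is the list of rewards of one arm in one phase. Without resets, it is the list of all rewards of one arm. There are at most $K^2$ streams in the first case and $K$ in the second. Whether $X_t$ joins a given stream is determined by $\mathcal F_{t-1}$ and $A_t$.

### A.1 Preliminary Lemmas

**Proof of Lemma 1.** Let
$$f(x,q)=x\log\frac q\xi+(1-x)\log\frac{1-q}{1-\xi},$$
and let $\kappa/2$ bound the absolute values of both partial derivatives of $f$ on $[0,1]\times J$. Put $e_k=|\bar Y_k-\mu|$. Since $q_k$ is the projection of $\bar Y_k$ onto an interval containing $\mu$, we have $|q_k-\mu|\le e_k$. Apply concavity of the logarithm to the second product in (1), and use that $f$ is affine in $x$:
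$$\log E_n\ \ge\ \sum_{k=1}^nf(Y_k,q_{k-1})\ \ge\ nf(\bar Y_n,\mu)-\frac\kappa2\sum_{k=0}^{n-1}e_k\ \ge\ nf(\mu,\mu)-\frac\kappa2\Big(ne_n+\sum_{k=0}^{n-1}e_k\Big).$$
Here $f(\mu,\mu)=d(\mu,\xi)$. Also $e_k\le1$ for $k<r$, and $e_k\le\varepsilon$ for $r\le k\le n$. Hence each of the two terms in parentheses is at most $\varepsilon n+r$. ∎

**Lemma 2 (Hoeffding's Inequality for a Stream).** *Fix a stream of arm $a$, and let $N\le\infty$ be its length. For all $n\ge1$ and $x>0$,*
$$\mathbb P\big(N\ge n,\ |\bar Y_n-\mu_a|>x\big)\le2e^{-2nx^2}.$$

**Proof.** Let $I_u$ indicate that $X_u$ joins the stream. By Hoeffding's lemma,
$$\exp\Big(\sum_{u\le t}I_u\big(\theta(X_u-\mu_a)-\theta^2/8\big)\Big)$$
is a supermartingale in $t$. On the stated event, it exceeds $e^{2nx^2}$ when the $n$-th reward arrives, for one of the two choices $\theta=\pm4x$. Apply Ville's inequality to each. ∎

### A.2 Proof of Theorem 1

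In a stream of a bad arm $a$, each factor of $E^{\mathcal G}$ has conditional mean
$$1+\frac{(q-\xi)(\mu_a-\xi)}{\xi(1-\xi)}\le1,$$
because $q\ge\xi\ge\mu_a$. So $E^{\mathcal G}$, held constant between the rounds of the stream, is a nonnegative supermartingale. It reaches $e^h$ with probability at most $e^{-h}$. The same holds for $E^{\mathcal B}$ in a stream of a good arm. Sum over the streams. ∎

### A.3 Proof of Theorem 2

#### A.3.1 The Minimax Lower Bounds

Let $L=\log(1/\delta)$, fix $\varepsilon\in(0,1/2)$, and put $n_a=\lfloor(1-2\varepsilon)L/d_a\rfloor$. Let $P\in\mathcal P(\boldsymbol\mu)$ be the instance in which each arm $a$ reads its rewards from its own independent i.i.d. Bernoulli$(\mu_a)$ sequence. For a $\delta$-correct algorithm, let $Q_a$ be the event that arm $a$ receives its correct label under $P$ after at most $n_a$ pulls of that arm.

Choose $\nu\in(0,1)$ strictly on the other side of $\xi$ from $\mu_a$, and so close to $\xi$ that $(1-2\varepsilon)d(\mu_a,\nu)<(1-\varepsilon)d_a$. Let $P'$ be $P$ with $\mu_a$ replaced by $\nu$. Under $P'$ the label in $Q_a$ is wrong, so $P'(Q_a)\le\delta$.

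Let $\Lambda$ be the log-likelihood ratio of $P$ to $P'$ for the first $n_a$ entries of arm $a$'s sequence. The event $Q_a$ does not depend on the later entries of that sequence, so
$$P(Q_a)\ \le\ e^{(1-\varepsilon)L}P'(Q_a)+P\big(\Lambda>(1-\varepsilon)L\big)\ \le\ \delta^\varepsilon+o(1).$$
The last step is the weak law of large numbers, since $\Lambda$ is a sum of $n_a$ i.i.d. terms with mean $d(\mu_a,\nu)$. The $o(1)$ term does not depend on the algorithm.

Thus, with probability $1-o(1)$, no label is wrong and each arm $a$ needs more than $n_a$ pulls to be labeled. On this event, $\tau_{\rm stop}\ge\sum_{a\le K}n_a$. On the same event, if $i\le G$ and $\tau_{\mathcal G,i}$ is finite, then $i$ good arms have been labeled by that time. Since $d(\cdot,\xi)$ increases on $[\xi,1]$, we have $n_1\le\dots\le n_G$, and so $\tau_{\mathcal G,i}\ge\sum_{a\le i}n_a$.

Take expectations, divide by $L$, and let $\delta\to0$ and then $\varepsilon\to0$. ∎

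#### A.3.2 Attaining the Minimax Lower Bounds

Fix $\varepsilon>0$ so small that $\kappa\varepsilon<d_a$ for every $a$, and $3\varepsilon$ is less than every gap between two means. Assume $h\ge1$. The constants $C_0$ and $C$ depend only on $K,\boldsymbol\mu,\xi,b,\alpha$ and $\varepsilon$, and $C$ may change from line to line. In particular, they do not depend on $\delta$ or on $P\in\mathcal P(\boldsymbol\mu)$.

**Step 1: Bounding Each Stream.** Write $a$ and $N$ for the arm and the length of a stream, and define
$$R=1+\sum_{\text{streams}}\ \sum_{1\le n\le N}n\,\mathbf 1\big[|\bar Y_n-\mu_a|>\varepsilon\big].$$
By Lemma 2,
$$\mathbb E[R]\le1+2K^2\sum_{n\ge1}ne^{-2n\varepsilon^2}\le C.\tag{3}$$

By construction, every stream satisfies $|\bar Y_n-\mu_a|\le\varepsilon$ for $R\le n\le N$. If $n<N$, the arm was still unlabeled after the $n$-th reward of the stream, so both of its processes satisfy $\log E_n\le h$. Lemma 1 then gives $n(d_a-\kappa\varepsilon)\le h+\kappa R$. Since $R\ge1$, it follows that
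$$N\le\frac h{d_a-\kappa\varepsilon}+CR.\tag{4}$$
Each round adds a reward to one stream. Summing (4) over the streams gives
$$\tau_{\rm stop}\le C_0(h+R).\tag{5}$$

**Step 2: Bounding the Labeling Times.** Call the unlabeled arm with the largest mean the *leader*, and call a pull of any other arm *wasted*. Let $W$ be the total number of wasted pulls, and let $D$ be the event that some label is wrong. We claim that
$$\tau\ \le\ \sum_{a=1}^i\frac h{d_a-\kappa\varepsilon}+C\big(R+W+h\mathbf 1_D\big).\tag{6}$$

Every factor in (1) is at most $e^B$, where $B=\log\big(1/\xi+1/(1-\xi)\big)$. Labeling an arm therefore takes at least $h/B$ pulls of it.

If $D$ occurs or $h\le BW$, then (6) follows from (5), because $\tau\le\tau_{\rm stop}$.

Otherwise, all labels are correct and $W<h/B$. A leader remains the leader until it is labeled. So an arm labeled while not the leader would have had all its pulls wasted, which would force $W\ge h/B$. Hence the arms are labeled in the order $1,\dots,K$, and $\tau$ is the time of the $i$-th label.

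Each pull up to that time is either wasted, or is a pull of some arm $a\le i$ during phase $a$. The pulls of arm $a$ in phase $a$ lie in a single stream, so (4) gives (6).

**Step 3: Counting Wasted Pulls.** We show that $\mathbb E[W]=o(h)$, uniformly in $P$.

*A policy with sublinear regret, with resets.* Put $n=\lceil C_0h\rceil$. Given the history at the start of a phase, the subsequent rewards form an instance with the same means. The algorithm follows a fresh run of $\pi$ on this instance until the phase ends. The first $n$ rounds of the phase therefore contain at most $\rho(n)$ wasted pulls in expectation.

Any later round of a phase comes after round $n$ of the whole run. By (5), there are at most $C_0R$ such rounds in total. Thus
$$\mathbb E[W]\le K\rho(n)+C_0\mathbb E[R]=o(h).$$

*MOSS, with or without resets.* Put
$$M=R+\frac{1+\alpha}{2\varepsilon^2}\log\tau_{\rm stop}.$$
At most $K^2(M+1)$ pulls go to an arm whose current stream has fewer than $M$ rewards.

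At any other wasted pull, the chosen arm $a$ has running mean at most $\mu_a+\varepsilon$. Its bonus in (2) is at most $\varepsilon$, because $s\le\tau_{\rm stop}$. The leader $a^*$ therefore has index at most $\mu_a+2\varepsilon<\mu_{a^*}-\varepsilon$. So the leader's stream has current length $n\ge1$, and
$$\bar Y_n<\mu_{a^*}-\varepsilon-\beta(s,n).$$
For a fixed stream and fixed $s$ and $n$, Lemma 2 bounds the probability of this event by
$$2e^{-2n\varepsilon^2}e^{-2n\beta(s,n)^2}\le2e^{-2n\varepsilon^2}(Kn/s)^{1+\alpha}.$$
No clock value repeats during the life of a stream. Summing over streams, $s$ and $n$ gives
$$\mathbb E[W]\ \le\ K^2\big(\mathbb E[M]+1\big)+2K^2\sum_{s,n\ge1}e^{-2n\varepsilon^2}(Kn/s)^{1+\alpha}\ \le\ C(1+\log h).$$
The double sum is finite because $\alpha>0$. The bound on $\mathbb E[M]$ follows from (3), (5) and $\mathbb E[\log\tau_{\rm stop}]\le\log\mathbb E[\tau_{\rm stop}]$.

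**Step 4: Taking Limits.** Take expectations in (6). By (3), Step 3 and the bound $\mathbb P(D)\le K^2e^{-h}$ of Theorem 1,
$$\sup_{P\in\mathcal P(\boldsymbol\mu)}\mathbb E_P[\tau]\ \le\ \sum_{a=1}^i\frac h{d_a-\kappa\varepsilon}+o(h).$$
Divide by $\log(1/\delta)\sim h$, and let $\delta\to0$ and then $\varepsilon\to0$. This shows that the upper limit in (b) is at most $\sum_{a\le i}1/d_a$.

Finally, the algorithm is $\delta'$-correct for $\delta'=K^2e^{-h}$, and $\log(1/\delta')\sim\log(1/\delta)$. Part (a) therefore gives the matching lower limit. ∎
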